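\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{\LARGE\bf Exact Rates and Cutoff for Uniform Quantum Clique Gossiping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In uniform quantum clique gossiping, the state of $n$ qudits of dimension $d$ is repeatedly averaged over the powers of a uniformly random $k$-cycle. Li, Li, Wu and Qi proved that the network state converges, and left open how its speed depends on $k$. We first compute the mean-square rate. It equals $(n-k)/(n-1)$ whenever $2\le k\le n-2$, which for large $n$ also follows from known character bounds. For fixed $d$ and large $n$ we find it for $k=n-1$ and $k=n$ as well. Our main result concerns the trace distance to consensus, averaged over the clique schedule and maximized over initial states, which may be entangled with a reference system of dimension $r$. For fixed $d$ and $n\to\infty$, uniformly in $2\le k\le n$ and $r\ge1$, this distance has a cutoff at time
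$$
\max\Big\{\frac{n\log n}{k-1},\ \frac{\log(d^n\min\{r,d^n\})}{\log k}\Big\}.
$$
Thus the acceleration is linear in the clique size until $k$ is of order $\log n\log\log n$, and grows only logarithmically afterwards.
\end{abstract}

\section{Introduction}

Quantum gossip algorithms drive a network of quantum systems to a permutation-invariant state by local operations \cite{MST}, much as classical gossip algorithms drive real values to their average \cite{Boyd}. Li, Li, Wu and Qi \cite{LLWQ} proposed to accelerate them by replacing swaps with cyclic permutations of cliques of $k$ nodes. For uniformly random cliques they showed that the single-qubit reduced states converge at the mean-square rate $(n-k)/(n-1)$. Their Theorem~4 identifies the limit of the whole network state. Its rate was described only as an eigenvalue $\nu_\ast$ of a matrix of order $4^n$, and the effect of cliques on the network state was left as an open problem.

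The closest results on $\nu_\ast$ come from the symmetric group. For swaps, the rate reduces to that of one particle by the theorem of Caputo, Liggett and Richthammer \cite{CLR}; see Jafarizadeh \cite{Jaf} for quantum consensus. Parzanchevski and Puder \cite[Proposition~2.3]{PP} proved that, for large $n$, the standard representation has the largest normalized nonlinear character at every permutation with at least two fixed points. This implies $\nu_\ast=(n-k)/(n-1)$ when $k\le n-2$ and $n$ exceeds an unspecified constant. Li, Xia and Zhou \cite{LXZ} study the same inequality at single cycles, which is the case relevant to prime $k$.

A mean-square rate does not determine when a large network becomes indistinguishable from its limit. That is measured by the trace distance. Abrupt convergence, or cutoff, is known for several related classical processes. They include random transpositions \cite{DS} and $k$-cycle shuffles of decks with repeated cards \cite{Shen}, where the law is averaged over the schedule. They also include repeated pair and block averages \cite{CDSZ,CQS}, which describe the reduced states for a given schedule. The network state is a many-particle object for a given schedule, and it may be entangled, so these results do not cover it.

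This paper establishes cutoff for the network state, for fixed local dimension and every clique size. The key step is an inequality that bounds, for an arbitrary quantum state, the weight carried by each level of representations of the symmetric group. We also determine $\nu_\ast$ for $k\le n-2$ with no restriction on $n$, and for the two remaining clique sizes when $n$ is large in terms of the local dimension.

\section{Main Results}

\subsection{Qudit Networks}

Each of $n\ge3$ nodes holds a qudit of dimension $d\ge2$. A reference system $\mathbb{C}^r$ is left untouched by the algorithm, so the state space is $\mathcal{H}=(\mathbb{C}^d)^{\otimes n}\otimes\mathbb{C}^r$. The setting of \cite{LLWQ} is $d=2$, $r=1$. Let $U_g$, $g\in S_n$, be the unitary representation that permutes the qudits. For a subgroup $K\le S_n$ put
$$
\T_K(X)=\frac1{|K|}\sum_{g\in K}U_gXU_g^\dag .
$$
We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Logarithms are natural.

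Let $2\le k\le n$. The \emph{schedule} $\pi(0),\pi(1),\dots$ is a sequence of independent uniform $k$-cycles. Starting from a deterministic density operator $\rho(0)$, the random clique gossip algorithm of \cite{LLWQ} is
\begin{equation}\label{alg}
\rho(t+1)=\T_{\langle\pi(t)\rangle}\big(\rho(t)\big).
\end{equation}
Its limit $\rho(\infty)$ is $\T_{S_n}\rho(0)$ for even $k$ and $\T_{A_n}\rho(0)$ for odd $k$. The mean-square error evolution matrix is
$$
M=\E\,\T_{\langle\pi(0)\rangle}^\ast\T_{\langle\pi(0)\rangle}=\E\,\T_{\langle\pi(0)\rangle},
$$
and $\nu_\ast=\nu_\ast(n,k)$ is its largest eigenvalue other than $1$. Throughout, $\nu=(n-k)/(n-1)$.

\subsection{Mean-Square Convergence}

When each clique leaves out at least two nodes, the network state converges exactly as fast as the reduced states.

\begin{theorem}\label{thm1}
Let $d\ge2$, $r\ge1$ and $2\le k\le n-2$. Then $\nu_\ast=\nu$. Along \eqref{alg},
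$$
\E\|\rho(t)-\rho(\infty)\|_2^2\le\nu^t\,\|\rho(0)-\rho(\infty)\|_2^2\qquad(t\ge0),
$$
with equality for some $\rho(0)\ne\rho(\infty)$.
\end{theorem}

For the two largest clique sizes the rate differs from that of the reduced states, and it depends on the arithmetic of $n$.

\begin{theorem}\label{thm2}
Fix $d\ge2$. For all sufficiently large $n$ and all $r\ge1$, the following hold.

\noindent(i) $\nu_\ast(n,n)=\dfrac1{n-2}$ if $n$ is odd, and $\nu_\ast(n,n)=\dfrac{n-2}{n(n-3)}$ if $n$ is even.

\noindent(ii) $\nu_\ast(n,n-1)=(1+s_n)/(n-1)$, where
$$
s_n=\begin{cases}
\frac{4}{n(n-5)} & \text{if } n\equiv1\pmod 3,\\[3pt]
\frac{3(n-3)}{n(n-2)(n-7)} & \text{if } n\equiv5,9\pmod{12},\\[3pt]
\frac{3}{(n-2)(n-4)} & \text{if } n\equiv3,11\pmod{12}\text{ and }d\ge3,\\[3pt]
\frac{3}{n(n-4)} & \text{otherwise.}
\end{cases}
$$
\end{theorem}

Numerical experiments in \cite{LLWQ} suggested that larger cliques need not be faster. Theorems~\ref{thm1} and~\ref{thm2} show exactly when this occurs for $\nu_\ast$, given fixed $d$ and large $n$. The rate is strictly decreasing on $2\le k\le n-1$, and $\nu_\ast(n,n)>\nu_\ast(n,n-1)$ if and only if $n$ is odd.

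\subsection{Trace-Distance Convergence}

Define
$$
\Delta(t)=\max_{\rho(0)}\ \E\,\tfrac12\|\rho(t)-\rho(\infty)\|_1 .
$$
The initial state is chosen before the schedule is drawn. The expectation is outside the norm, so the measurement that distinguishes $\rho(t)$ from $\rho(\infty)$ may depend on the schedule. Put
$$
L=\log\big(d^n\min\{r,d^n\}\big),\quad T_1=\frac{n\log n}{k-1},\quad T_2=\frac{L}{\log k},\quad T=\max\{T_1,T_2\}.
$$

\begin{theorem}\label{thm3}
Fix $d\ge2$, and let $k=k_n\in\{2,\dots,n\}$ and $r=r_n\ge1$ be arbitrary sequences.

\noindent(i) For every $\varepsilon\in(0,1)$, as $n\to\infty$,
$$
\Delta\big(\lfloor(1-\varepsilon)T\rfloor\big)\to1,\qquad \Delta\big(\lceil(1+\varepsilon)T\rceil\big)\to0 .
$$
(ii) If $k$ is fixed, the transition takes $\mathcal{O}(n)$ steps:
$$
\lim_{s\to\infty}\liminf_{n\to\infty}\Delta\big(\lfloor T-sn\rfloor\big)=1,\qquad
\lim_{s\to\infty}\limsup_{n\to\infty}\Delta\big(\lceil T+sn\rceil\big)=0 .
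$$
\end{theorem}

The two times reflect different obstacles. Before $T_1$, a weighted sum of single-qudit observables can still detect the initial state. Before $T_2$, the $k^t$ permutations mixed by the algorithm are too few to give $\rho(t)$ the rank of its limit. To leading order, the theorem shows that no initial state presents any further obstacle.

\subsection{Examples}

For the five-qubit network simulated in \cite{LLWQ}, the rates for $k=2,3,4$ are $3/4$, $1/2$ and $2/5$. The last value is computed in the proof of Theorem~\ref{thm1}. The non-monotonicity reported in that simulation is therefore not a property of $\nu_\ast$.

For $n$ qubits and no reference system, Theorem~\ref{thm3} gives the consensus time
$$
n\max\Big\{\frac{\log n}{k-1},\ \frac1{\log_2k}\Big\}.
$$
The two terms cross at $k\sim(\log_2n)\log\log n$. For larger cliques, a reference system of $n$ qubits doubles the consensus time. For fixed $k$, it leaves the time unchanged. In comparison, Theorem~\ref{thm1} with the inequality $\|X\|_1\le2^{n/2}\|X\|_2$ gives only $\mathcal{O}(n^2)$ steps for fixed $k$.

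\section{Methods}

\subsection{The Spectrum of $M$}

For a partition $\lambda\vdash n$, let $V_\lambda$, $\chi_\lambda$ and $f^\lambda$ be the irreducible representation of $S_n$, its character and its dimension. The \emph{depth} of $\lambda$ is $n-\lambda_1$. By Schur--Weyl duality, $V_\lambda$ occurs in $\mathcal{H}$ exactly when $\lambda$ has at most $d$ rows. Under conjugation, the operators on $\mathcal{H}$ form $r^2$ copies of $(\mathbb{C}^{d^2})^{\otimes n}$, so $V_\lambda$ occurs there exactly when $\lambda$ has at most $d^2$ rows. Let $\Pi_\lambda$ be the isotypic projection on the space of operators. If $n>d^2$, the sign representation is absent and $\rho(\infty)=\T_{S_n}\rho(0)$ for every $k$.

Let $C_k$ be the group generated by $(1\,2\,\cdots\,k)$. For a partition $\lambda$ of size at least $k$, define $\beta_\lambda$ and $s_\lambda$ by
\begin{equation}\label{beta}
\beta_\lambda=\frac{\dim V_\lambda^{C_k}}{f^\lambda}=\frac{1+s_\lambda}{k},\qquad
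s_\lambda=\frac1{f^\lambda}\sum_{g\in C_k\setminus\{1\}}\chi_\lambda(g).
\end{equation}
For any subgroup $K$, the average of $\T_{gKg^{-1}}$ over $g\in S_n$ comes from a central element of the group algebra. By Schur's lemma it equals $\sum_\lambda(\dim V_\lambda^K/f^\lambda)\Pi_\lambda$. In particular $M=\sum_\lambda\beta_\lambda\Pi_\lambda$. Each update is an orthogonal projection that commutes with every $\Pi_\lambda$. Hence the composition $\Phi_t$ of the first $t$ updates satisfies
\begin{equation}\label{ms}
\E\|\Phi_tX\|_2^2=\sum_\lambda\beta_\lambda^t\,\|\Pi_\lambda X\|_2^2 .
\end{equation}
The $k$-cycles generate $S_n$ or $A_n$, so $\beta_\lambda<1$ when $f^\lambda>1$. Also $\beta_{(n)}=1$, while $\beta_{(1^n)}$ is $1$ for odd $k$ and $0$ for even $k$. Thus $\rho(\infty)$ is the sum of the components of $\rho(0)$ with $\beta_\lambda=1$, and
$$
\nu_\ast=\max\{\beta_\lambda:\ \lambda\vdash n,\ f^\lambda>1,\ \lambda\text{ has at most }d^2\text{ rows}\}.
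$$
Finally, for $|\lambda|>k$ the branching rule gives the convex combination
\begin{equation}\label{branch}
\beta_\lambda=\sum_{\mu=\lambda-\square}\frac{f^\mu}{f^\lambda}\,\beta_\mu .
\end{equation}

\subsection{Proof of Theorem \ref{thm1}}

We use \eqref{branch} for an induction on $n$, as in \cite{PP}. The work lies in a base case valid for every $k$. It relies on two published estimates.

Let $k=\ell m$, $\mu\vdash k$, and let $g$ have $m$ cycles of length $\ell$. Fomin and Lulov \cite{FL} show that $|\chi_\mu(g)|$ is either $0$ or $m!/\prod(h/\ell)$, the product being over the hook lengths $h$ divisible by $\ell$. In particular $|\chi_\mu(g)|\le m!$. They also prove
\begin{equation}\label{FL}
|\chi_\mu(g)|\le\kappa_\ell\,(f^\mu)^{1/\ell},\qquad
\kappa_\ell:=\frac{m!\,\ell^m}{(k!)^{1/\ell}}\le e\sqrt m\,(2\pi k)^{-1/(2\ell)},
\end{equation}
where the last inequality is Stirling's. Swanson \cite{Swa} earlier applied this bound to the eigenvalue multiplicities of a long cycle.

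Suppose that $\mu\vdash k$ and its conjugate both have depth at least $3$. Rasala's determination of the smallest degrees \cite{Ras} gives
\begin{equation}\label{Ras}
f^\mu\ge\frac{k(k-3)}2\quad(k\ge9),\qquad f^\mu\ge\frac{k(k-1)(k-5)}6\quad(k\ge15).
\end{equation}
For such $\mu$, the character tables \cite{Atlas} give $f^\mu\ge132$ when $k=12$. When $k=8$ they give $f^\mu\ge28$, except that $f^{(4,4)}=f^{(2^4)}=14$.

\begin{lemma}\label{base}
Let $\mu\vdash k$ and $f^\mu>1$. Then $\beta_\mu\le2/(k+1)$, except that $\beta_{(2,2)}=1/2$ and $\beta_{(2,2,2)}=2/5$. In all cases $\beta_\mu\le\min\{1/2,3/k\}$.
\end{lemma}

\begin{proof}
By \eqref{beta}, the bound $\beta_\mu\le2/(k+1)$ is equivalent to $s_\mu\le(k-1)/(k+1)$.

\emph{Prime $k$.} Here $s_\mu=(k-1)\chi/f^\mu$, where $\chi\in\{0,\pm1\}$ is the character value at a $k$-cycle. If $\chi=1$, then $k$ divides $f^\mu+k-1$, so $f^\mu\ge k+1$. The bound follows.

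\emph{$k=4,6$.} For $(3,1)$, $(2,2)$, $(2,1,1)$, formula \eqref{beta} gives $0$, $1/2$, $1/3$. For $k=6$ it gives
$$
\begin{array}{c|ccccccccc}
\mu&51&42&41^2&33&321&2^3&31^3&2^21^2&21^4\\\hline
\dim V_\mu^{C_6}&0&2&2&1&2&2&2&1&1\\
f^\mu&5&9&10&5&16&5&10&9&5
\end{array}
$$

\emph{$k\ge8$, with $\mu$ or its conjugate of depth at most $2$.} Conjugating the partition multiplies the eigenvalues of the cycle by a sign, so it suffices to bound all eigenvalue multiplicities in depths $1$ and $2$. On $V_{(k-1,1)}$ the eigenvalues are simple. Each of $V_{(k-2,2)}$ and $V_{(k-2,1,1)}$ embeds in a monomial representation indexed by unordered pairs, namely the permutation representation and $\Lambda^2\mathbb{C}^k$ respectively. The group $C_k$ has $\lfloor k/2\rfloor$ orbits on pairs, and each orbit contributes a given eigenvalue at most once. Hence $\beta_\mu\le1/(k-3)\le2/(k+1)$.

In the remaining cases the degree bounds above apply. The group $C_k$ has $\varphi(\ell)$ elements of cycle type $(\ell^{k/\ell})$ for each $\ell\mid k$.

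\emph{$k\ge15$.} By \eqref{Ras}, $f^\mu\ge k^3/10$. With $u=k^{5/2}/25$, inequality \eqref{FL} gives
$$
|\chi_\mu(g)|/f^\mu\le R_\ell:=\tfrac{2e}{5}\,\ell^{-1/2}u^{1/\ell-1}.
$$
Since $R_\ell$ decreases in $\ell$, we have $s_\mu\le R_2+2R_3+kR_4$. Each term decreases in $k$, and at $k=15$ the sum is less than $0.82<7/8$.

\emph{$k=8,9,10,12,14$.} Use \eqref{FL} for the smallest prime $\ell$ dividing $k$, and the bound $m!$ for all other $\ell$. This gives
$$
\begin{array}{c|c|l}
k&f^\mu\ge&\text{upper bound on }s_\mu\\\hline
8&28&1.92/\sqrt{28}+(4+4)/28<0.65\\
9&27&2\cdot2.28/9+6/27<0.73\\
10&35&2.02/\sqrt{35}+(8+4)/35<0.69\\
12&132&2.11/\sqrt{132}+(48+12+4+4)/132<0.70\\
14&77&2.19/\sqrt{77}+(12+6)/77<0.49
\end{array}
$$
All these numbers are below $7/9\le(k-1)/(k+1)$. The two diagrams of size $8$ and degree $14$ are not hooks, so their characters vanish on $8$-cycles. Then $8\dim V_\mu^{C_8}\le14+1.92\sqrt{14}+4<32$, and $\beta_\mu\le3/14<2/9$.
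\end{proof}

Fix $k$ and let $b(n)=\max\{\beta_\lambda:\lambda\vdash n,\ f^\lambda>1\}$. For $n>k$ we have $\beta_{(n-1,1)}=(n-k)/(n-1)$. The conjugate partition has the same value for odd $k$, and the value $1/(n-1)$ for even $k$. For any other $\lambda$ with $f^\lambda>1$, every $\mu$ in \eqref{branch} has $f^\mu>1$. Therefore, for $n\ge k+2$,
\begin{equation}\label{ind}
b(n)\le\max\{b(n-1),\ (n-k)/(n-1)\}.
\end{equation}
The same reasoning with Lemma~\ref{base} gives $b(k+1)\le2/(k+1)$, once we check the four diagrams that contain an exceptional one. By \eqref{branch},
$$
k=4:\ \ \beta_{(3,2)}=\tfrac15,\ \ \beta_{(2,2,1)}=\tfrac25;\qquad
k=6:\ \ \beta_{(3,2,2)}=\tfrac4{21},\ \ \beta_{(2,2,2,1)}=\tfrac3{14}.
$$
These satisfy the bound, and they show that $\nu_\ast(5,4)=2/5$.

The ratio $(n-k)/(n-1)$ equals $2/(k+1)$ at $n=k+2$ and increases with $n$. So \eqref{ind} gives $b(n)=\nu$ for all $n\ge k+2$. This value is attained at $(n-1,1)$, whence $\nu_\ast=\nu$. The inequality in the theorem now follows from \eqref{ms}. Equality holds when $\rho(0)$ is the maximally mixed state plus a small multiple of $A_1-A_2$, where $A_i$ is a fixed nonzero traceless Hermitian matrix acting on qudit $i$. \qed

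\subsection{Proof of Theorem \ref{thm2}}

Let $k\in\{n-1,n\}$. We must maximize $s_\lambda$ over $\lambda\ne(n)$ with at most $d^2$ rows. Let $j$ be the depth of $\lambda$.

Suppose $j\ge10$. Every $\mu\vdash k$ contained in $\lambda$ has $\mu_1\ge k/d^2$, and contains a diagram with first row $\mu_1$ and exactly nine further boxes. By the branching rule and the hook formula, $f^\mu\ge cn^9$ with $c=c(d)>0$. Now \eqref{FL} gives $|s_\mu|\le ek^{3/2}(f^\mu)^{-1/2}=\mathcal{O}(n^{-3})$. By \eqref{branch}, $s_\lambda=\mathcal{O}(n^{-3})$ uniformly in such $\lambda$.

Suppose $2\le j\le9$. Then $f^\lambda$ is of order $n^j$. Moreover, $\chi_\lambda$ is a fixed polynomial in the cycle counts $c_1,\dots,c_j$, of degree at most $j$ when $c_i$ has weight $i$ \cite[Lemmas~2.5 and~2.13]{PP}. On $C_k\setminus\{1\}$ we have $c_1\le1$. An element of order greater than $j$ has character $\mathcal{O}(1)$. The boundedly many others have character $\mathcal{O}(n^{\lfloor j/2\rfloor})$. Altogether,
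\begin{equation}\label{tail}
s_\lambda=\mathcal{O}(n^{-2})\quad(j\ge3),\qquad s_\lambda=\mathcal{O}(n^{-3})\quad(j\ge5).
\end{equation}
For $j\le4$ we use the character polynomials listed in \cite[Table~1]{PP}.

(i) Here $c_1=0$, and the characters of $(n-1,1)$, $(n-2,2)$, $(n-2,1,1)$ are $-1$, $c_2$, $1-c_2$. The corresponding values of $s_\lambda$ are $-1$, $0$, $2/(n-2)$ for odd $n$, and $-1$, $1/(n-3)$, $1/(n-1)$ for even $n$. With \eqref{beta} and \eqref{tail}, this proves (i).

(ii) Here $c_1=1$. The characters of $(n-1,1)$, $(n-2,2)$, $(n-2,1,1)$, $(n-4,3,1)$, $(n-4,2,1,1)$ are
$$
0,\qquad c_2-1,\qquad -c_2,\qquad -\tfrac12c_2(c_2-1)-c_4,\qquad -1-\tfrac12c_2(c_2-3)+c_4 .
$$
For large $n$, each has a nonpositive sum over $C_k\setminus\{1\}$. The other candidates are
$$
\begin{array}{l|l|l}
\lambda&\chi_\lambda&f^\lambda\\\hline
(n-3,3)&c_3&n(n-1)(n-5)/6\\
(n-3,1^3)&c_3&(n-1)(n-2)(n-3)/6\\
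(n-3,2,1)&1-c_3&n(n-2)(n-4)/3\\
(n-4,4)&\frac12c_2(c_2-3)+c_4&n(n-1)(n-2)(n-7)/24\\
(n-4,2,2)&c_2(c_2-2)&n(n-1)(n-4)(n-5)/12\\
(n-4,1^4)&\frac12c_2(c_2-1)-c_4&(n-1)(n-2)(n-3)(n-4)/24
\end{array}
$$
If $3\mid k$, the first two rows give $\frac4{n(n-5)}>\frac4{(n-2)(n-3)}$, and the others give at most $(3+o(1))/n^2$.

If $3\nmid k$, the first two rows give $0$ and the third gives $\frac3{n(n-4)}$. The last three give $0$ for odd $k$. For even $k$ they give
$$
\begin{array}{llll}
\frac3{n(n-2)},&\frac3{n(n-4)},&\frac3{(n-2)(n-4)}&\text{if }k\equiv2\pmod4,\\[4pt]
\frac{3(n-3)}{n(n-2)(n-7)},&\frac3{n(n-4)},&\frac{3(n-7)}{(n-2)(n-3)(n-4)}&\text{if }k\equiv0\pmod4.
\end{array}
$$
The diagram $(n-4,1^4)$ has five rows, so it occurs exactly when $d\ge3$. The other candidates occur for every $d\ge2$. Taking the largest available value proves (ii). \qed

\subsection{Proof of Theorem \ref{thm3}}

We may assume $n>d^2$. Write $\rho=\rho(0)$ and $\sigma=\rho(\infty)=\T_{S_n}\rho$. Since $\rho\le n!\,\sigma$, the support of $\rho$ lies in that of $\sigma$. Negative powers of $\sigma$ are taken on its support. Put
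$$
X=\sigma^{-1/4}\rho\,\sigma^{-1/4},\qquad w_\lambda=\|\Pi_\lambda X\|_2^2 .
$$
As $\sigma$ commutes with every $U_g$, we have $\Pi_{(n)}X=\sigma^{1/2}$ and
$$
\rho(t)-\sigma=\sigma^{1/4}\,\Phi_t(X-\sigma^{1/2})\,\sigma^{1/4}.
$$
H\"older's inequality gives $\|\sigma^{1/4}Y\sigma^{1/4}\|_1\le\|Y\|_2$ for every $Y$. Hence, by \eqref{ms},
\begin{equation}\label{chi}
\E\|\rho(t)-\sigma\|_1^2\le\sum_{\lambda\ne(n)}\beta_\lambda^t\,w_\lambda .
\end{equation}
This step combines the quantum $\chi^2$ bound \cite{TKRWV} with the Fourier method of \cite{DS}. We next estimate $w_\lambda$ and $\beta_\lambda$.

\subsubsection{The Weight of Each Level}

\begin{lemma}\label{level}
For every density operator $\rho$ on $\mathcal{H}$ and every $1\le j<n$,
$$
\sum_{\lambda:\,\lambda_1=n-j}w_\lambda\le\binom nj d^{2j},\qquad\text{and}\qquad\sum_\lambda w_\lambda\le e^L .
$$
\end{lemma}

\begin{proof}
Let $1\le j\le n$, let $K=S_{n-j}$, and let $g$ be uniform in $S_n$. We claim that
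\begin{equation}\label{key}
\sum_\lambda\frac{\dim V_\lambda^K}{f^\lambda}\,w_\lambda
=\E_g\Tr\big[\rho\,\sigma^{-1/2}\,\T_{gKg^{-1}}(\rho)\,\sigma^{-1/2}\big]\le d^{2j}.
\end{equation}
The equality holds because both sides equal $\E_g\Tr[X\,\T_{gKg^{-1}}(X)]$.

For the inequality, write $\mathcal{H}=\bigoplus_\alpha V_\alpha\otimes W_\alpha$, where $\alpha\vdash n$ has at most $d$ rows and the multiplicity space $W_\alpha$ includes the reference system. Let $P_\alpha$ be the projection onto the summand. By Schur's lemma,
$$
\sigma=\bigoplus_\alpha\frac{I}{f^\alpha}\otimes\sigma_\alpha,\qquad\sigma_\alpha=\Tr_{V_\alpha}(P_\alpha\rho P_\alpha).
$$
Iterated branching gives an orthogonal decomposition $V_\alpha=\bigoplus_\omega V_\omega$. Here $\omega$ runs over the chains of diagrams that descend from the top $\alpha(\omega)=\alpha$ to a bottom $\gamma(\omega)\vdash n-j$, one box at a time. As a $K$-module, $V_\omega\cong V_{\gamma(\omega)}$. Every step changes one of $d$ rows. So at most $d^j$ of the chains have a given top, and at most $d^j$ have a given bottom. Let $Q_\omega$ be the projection onto $V_\omega\otimes W_{\alpha(\omega)}$.

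The operator $\tau=\T_K\rho$ commutes with $K$, so $Q_\omega\tau Q_{\omega'}=0$ unless $\gamma(\omega)=\gamma(\omega')$. A positive semidefinite matrix with $N\times N$ blocks is at most $N$ times its block diagonal, by the Cauchy--Schwarz inequality. Applying this for each bottom gives
$$
\tau\le d^j\sum_\omega Q_\omega\tau Q_\omega .
$$
By Schur's lemma, $Q_\omega\tau Q_\omega=(I_{V_\omega}/f^{\gamma(\omega)})\otimes\tau_\omega$ with $\tau_\omega\ge0$. The $\tau_\omega$ with top $\alpha$ sum to $\Tr_{V_\alpha}(P_\alpha\tau P_\alpha)=\sigma_\alpha$. In particular $\tau_\omega\le\sigma_{\alpha(\omega)}$, and so
$$
\sigma^{-1/2}\,\T_K(\rho)\,\sigma^{-1/2}\le d^jB,\qquad B:=\sum_\omega\frac{f^{\alpha(\omega)}}{f^{\gamma(\omega)}}\,Q_\omega .
$$
The operator $B$ does not depend on $\rho$. Applying the bound to $U_g^\dag\rho U_g$, which has the same $\sigma$, yields
$$
\sigma^{-1/2}\,\T_{gKg^{-1}}(\rho)\,\sigma^{-1/2}\le d^j\,U_gBU_g^\dag .
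$$
Schur's lemma also gives $\E_gU_gQ_\omega U_g^\dag=(f^{\gamma(\omega)}/f^{\alpha(\omega)})P_{\alpha(\omega)}$. Therefore $\E_gU_gBU_g^\dag=\sum_\omega P_{\alpha(\omega)}\le d^jI$, which proves \eqref{key}.

If $\lambda_1=n-j$ and $\bar\lambda=(\lambda_2,\lambda_3,\dots)$, then $\dim V_\lambda^K=f^{\bar\lambda}$. A standard tableau of shape $\lambda$ is determined by its part below the first row, so $f^\lambda\le\binom njf^{\bar\lambda}$. The first assertion now follows from \eqref{key}.

Taking $j=n$ in \eqref{key} gives $\sum_\lambda w_\lambda\le d^{2n}$. Since $\rho\le I$ and $\sigma^{-1}$ is permutation invariant, we also have
$$
\sum_\lambda w_\lambda=\Tr[\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2}]\le\Tr[\sigma^{-1}\rho]=\Tr[\sigma^{-1}\sigma]\le d^nr .
$$
Together these prove the second assertion.
\end{proof}

\subsubsection{The Contraction of Each Level}

\begin{lemma}\label{eig}
Let $\lambda\vdash n$ have depth $j$ and at most $d^2$ rows, and put $y=(k-1)j/n$.

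\noindent(a) $\beta_\lambda\le1-y+2y^2$.

\noindent(b) If $k>d^2$, then $\beta_\lambda\le e^{-y/4}+3/k$.

\noindent(c) For each $\delta>0$ there are $c>0$ and $n_0$, depending only on $d$ and $\delta$, such that $\beta_\lambda\le e^{-c}$ whenever $y\ge\delta$ and $n\ge n_0$.
\end{lemma}

\begin{proof}
Put $x=j/n$ and $p_i=\lambda_i/n$. Take a uniform standard tableau of shape $\lambda$, and let $\mu^{(m)}$ be the shape of its entries $1,\dots,m$. By \eqref{branch}, $\beta_\lambda=\E\beta_{\mu^{(k)}}$. The Okounkov--Olshanski formula for skew dimensions \cite[Theorems~8.1 and~11.1]{OO}, applied to a row and to a column, states that
\begin{align}
\PP\big(\mu^{(k)}=(k)\big)&=\sum_{i_1\ge\dots\ge i_k}\ \prod_{m=1}^k\frac{\lambda_{i_m}-m+1}{n-m+1},\label{row}\\
\PP\big(\mu^{(3)}=(1^3)\big)&=\sum_{i_1>i_2>i_3}\frac{\lambda_{i_1}(\lambda_{i_2}+1)(\lambda_{i_3}+2)}{n(n-1)(n-2)}.\label{col}
\end{align}
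In each product in \eqref{row}, the numerators are integers, the first is nonnegative, and each is at least the preceding one minus $1$. So a product with a negative factor vanishes. In the other products the $m$th factor is at most $p_{i_m}$. Thus \eqref{row} is at most the complete symmetric polynomial $h_k(p)$.

Now $h_k(p)$ is the probability that $k$ independent samples from $p$ are weakly increasing. On this event, either the first $k-1$ samples equal $1$, or the last two both differ from $1$. Also, each of $\lfloor k/2\rfloor$ disjoint consecutive pairs is weakly increasing, and $h_2(p)=(1+\sum p_i^2)/2\le1-x/2$. Hence
\begin{equation}\label{hk}
h_k(p)\le(1-x)^{k-1}+x^2,\qquad h_k(p)\le e^{-y/4}.
\end{equation}

(a) Let $J_m$ be the depth of $\mu^{(m)}$. Given $\mu^{(m)}=\mu$, the probability that $m$ lies in the first row is either $0$ or, by the hook formula,
$$
\frac1m\prod_{i=1}^{\mu_1-1}\frac{h_{1i}}{h_{1i}-1}\le\frac{\mu_1}m,
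$$
because the hook lengths satisfy $h_{1i}\ge\mu_1-i+1$. So $J_{m-1}=J_m-1$ with conditional probability at least $J_m/m$, and otherwise $J_{m-1}=J_m$. It follows that
$$
\E J_{m-1}(J_{m-1}-1)\le\tfrac{m-2}m\,\E J_m(J_m-1).
$$
Iterating gives $\E J_k(J_k-1)\le k(k-1)x^2$, so $\PP(J_k\ge2)\le\binom k2x^2$. Since $\beta_{(k-1,1)}=0$,
$$
\beta_\lambda\le(1-x)^{k-1}+x^2+\tbinom k2x^2\le1-y+\big((k-1)^2+1\big)x^2\le1-y+2y^2 .
$$

(b), (c) Let $q$ be the probability that $\mu^{(k)}=(k)$, or that $k$ is odd and $\mu^{(k)}=(1^k)$. Lemma~\ref{base} gives
$$
\beta_\lambda\le q+(1-q)\min\{1/2,\,3/k\}.
$$
If $k$ is even or $k>d^2$, only the row contributes to $q$, and $q\le e^{-y/4}$ by \eqref{hk}. This proves (b), and also (c) for these $k$. If $k$ is odd and $k\le d^2$, then $q$ is at most the probability that $\mu^{(3)}$ is a row or a column. With $e_3$ the elementary symmetric polynomial, \eqref{col} gives
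$$
q\le h_3(p)+e_3(p)+\mathcal{O}_d(1/n)=\frac{1+2\sum p_i^3}3+\mathcal{O}_d(1/n)\le1-\frac{2x}3+\mathcal{O}_d(1/n).
$$
Here $x\ge\delta/d^2$, which completes (c).
\end{proof}

\subsubsection{The Upper Bounds}

Let $t\ge(1+\varepsilon)T$. Choose $\delta>0$ with $(1+\varepsilon)(1-2\delta)\ge1+\varepsilon/2$, and take $c$ from Lemma~\ref{eig}(c). We split the sum \eqref{chi} according to $y$. All estimates are uniform in $\rho$, $k$ and $r$.

If $y\le\delta$, then Lemma~\ref{eig}(a) and $t\ge(1+\varepsilon)T_1$ give $\beta_\lambda^t\le n^{-(1+\varepsilon/2)j}$. By Lemma~\ref{level}, these terms contribute at most
$$
\sum_{j\ge1}\frac{(d^2n^{-\varepsilon/2})^j}{j!}\to0 .
$$

If $k\le\sqrt{\log n}$, then $t\ge n\sqrt{\log n}$, and the terms with $y>\delta$ contribute at most $d^{2n}e^{-ct}\to0$.

Now let $k>\sqrt{\log n}$, so that $k\to\infty$. For $y\ge4\log k$, Lemma~\ref{eig}(b) gives $\beta_\lambda\le4/k$. Since $t\ge(1+\varepsilon)T_2$, these terms contribute at most
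$$
e^L(4/k)^t\le e^{-(\varepsilon-o(1))L}\to0 .
$$
The remaining terms have $\delta<y<4\log k$, so $j\le x_0n$ with $x_0=4\log k/(k-1)<1$. Their total weight is at most
$$
\sum_{j\le x_0n}\binom njd^{2j}\le\Big(\frac{d^2}{x_0}\Big)^{x_0n}(1+x_0)^n=\exp\Big(\mathcal{O}\Big(\frac{n\log^2k}{k}\Big)\Big).
$$
Each has $\beta_\lambda^t\le e^{-ct}\le\exp(-cn\log2/\log k)$. Since $\log^3k=o(k)$ and $n/\log k\to\infty$, their contribution also tends to $0$. By \eqref{chi} and Jensen's inequality, $\Delta(t)\to0$.

For (ii), fix $k$. Then $T=T_1$ for large $n$. Let $t\ge T+sn$ with $s>0$, and take $\delta=1/4$. The terms with $y>\delta$ again contribute at most $d^{2n}e^{-ct}\to0$. For $y\le\delta$, Lemma~\ref{eig}(a) gives $\beta_\lambda^t\le(n^{2y-1}e^{-s/2})^j$. For large $n$ we have $n^{2y}\le2j$: this is clear if $j\ge\sqrt n$, and otherwise $n^{2y}\to1$ uniformly. Using $\binom nj\le(en/j)^j$, these terms contribute at most
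$$
\sum_{j\ge1}\big(2d^2e^{1-s/2}\big)^j,
$$
which tends to $0$ as $s\to\infty$.

\subsubsection{The Lower Bounds}

\emph{The time $T_2$.} We count ranks, as in approximate randomization \cite{HLSW} and quantum color coding \cite{vKK,HHH}. The number of irreducible summands of $(\mathbb{C}^d)^{\otimes n}$ equals the number of semistandard tableaux with $n$ boxes and entries at most $d$. Such a tableau is determined by the count of each letter in each row, so there are at most $(n+1)^{d^2}$ of them. Hence some summand $V_\alpha$ has $f^\alpha\ge d^n(n+1)^{-d^2}$.

Let $\rho(0)$ be a pure state on $V_\alpha\otimes\mathbb{C}^r$ with $\min\{f^\alpha,r\}$ equal Schmidt coefficients. By Schur's lemma, $\sigma$ is a normalized projection of rank $f^\alpha\min\{f^\alpha,r\}\ge e^L(n+1)^{-2d^2}$. For every schedule, $\rho(t)$ has rank at most $k^t$. Measuring the projection onto its support gives
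\begin{equation}\label{low2}
\Delta(t)\ge1-k^te^{-L}(n+1)^{2d^2}.
\end{equation}

\emph{The time $T_1$.} Let $k<n$. We use a second-moment argument in the style of Wilson \cite{Wil}, with a statistic that depends on the schedule. Take $z\in\{0,1\}^n$ with $\lfloor n/2\rfloor$ ones, and let $\rho(0)$ be $|z\rangle\langle z|$ tensored with a fixed reference state. Put $Z_0=z$, and obtain $Z_{t+1}$ by applying an independent uniform power of $\pi(t)$ to $Z_t$. On the qudits, $\rho(t)$ is diagonal and records the law of $Z_t$ given the schedule. Likewise $\sigma$ records the law of a uniform rearrangement $Z'$ of $z$, which we take independent of the schedule.

Let $\mathsf{W}_t$ be the orthogonal projection on $\mathbb{R}^n$ that averages the coordinates in the support of $\pi(t)$. On vectors with zero sum, $\E\mathsf{W}_t$ acts as the scalar $\beta_{(n-1,1)}=\nu$. With $\bar z$ the mean of the entries of $z$, define
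$$
a_0=z-\bar z\mathbf{1},\qquad a_{t+1}=\mathsf{W}_ta_t,\qquad Y_t=\langle Z_t,a_t\rangle,\qquad m_t=\nu^t\|a_0\|^2 .
$$
Then $\E\|a_t\|^2=m_t\ge2n\nu^t/9$. The vector $a_{t+1}$ is constant on the support of $\pi(t)$, so $Y_{t+1}=\langle Z_t,\mathsf{W}_ta_t\rangle$. Its conditional mean given the past is $\nu Y_t$, and hence $\E Y_t=m_t$. The vector $(I-\mathsf{W}_t)a_t$ has at most $k$ nonzero entries, so
$$
\E(Y_{t+1}-Y_t)^2\le k\,\E\|(I-\mathsf{W}_t)a_t\|^2=k(1-\nu)m_t .
$$
Thus $\Var Y_{t+1}\le\nu^2\Var Y_t+k(1-\nu)m_t$, and by induction $\Var Y_t\le km_t/\nu$.

In contrast, $\langle Z',a_t\rangle$ has mean $0$ and variance $\frac n{n-1}\bar z(1-\bar z)m_t\le m_t/2$. The set $\{v:\langle v,a_t\rangle>m_t/2\}$ depends only on the schedule. Testing with this set and applying Chebyshev's inequality twice gives
\begin{equation}\label{low1}
\Delta(t)\ge1-\frac{4k}{\nu m_t}-\frac2{m_t}\ge1-\frac{23k}{n\nu^{t+1}} .
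\end{equation}

Now let $t\le(1-\varepsilon)T$. Along those $n$ with $T=T_2$, the bound \eqref{low2} tends to $1$ because $L\ge n\log2$. Along those with $T_1>T_2$, we have $k-1<(\log n)^2/\log2$. Then $\log(1/\nu)=(1+o(1))(k-1)/n$, so $n\nu^{t+1}\ge n^{\varepsilon/2}$ for large $n$, and \eqref{low1} tends to $1$. This completes (i).

For fixed $k$ and $t\le T-sn$ we have $n\nu^{t+1}\ge(1-o(1))e^{(k-1)s}$. Inequality \eqref{low1} then completes (ii). \qed

\section{Conclusions}

For uniformly random cliques and fixed local dimension, we have determined both the mean-square rate and the trace-distance consensus time of a large network. The mean-square rate agrees with that of the reduced states for all $k\le n-2$. The consensus time is the larger of a single-particle time and an entropic time, and the latter limits the benefit of cliques beyond size $\log n\log\log n$. Our proof of cutoff uses fixed $d$, uniform selection of cliques, and an initial state chosen without knowledge of the schedule. We leave open what happens when any of these assumptions is removed.

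\end{document}
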